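# Near-Minimax Safe Reinforcement Learning in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wachi and Sui (2020) studied deterministic Markov decision processes whose reward and safety functions are unknown elements of reproducing kernel Hilbert spaces. They bounded the number of time steps at which a safe agent fails to be near-optimal. Their bound, like later ones, multiplies the number of measurements by the diameter of the process. We give a safe algorithm whose bound separates travel from measurement, is linear in the information gain, and depends on the number of states only through that gain and logarithms. We also prove a lower bound of the same form for arbitrary kernels. For Matérn and linear kernels, among others, the two bounds agree up to logarithmic factors, jointly in the diameter, the discount horizon, the noise levels and both accuracies. When moves are short and reversible, we remove the diameter altogether.

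## 1. Introduction

A rover on unfamiliar terrain spends time on learning in two ways. It drives to places where measurements are informative, and it repeats measurements until their noise averages out. All of this must happen on ground that is already certified as safe, and meanwhile the rover may collect little reward. We ask for how many time steps such an agent must behave suboptimally.

Wachi and Sui (2020) gave the first bound of this kind for unknown reward and safety functions. Their main result (Theorem 2) states that their algorithm, SNO-MDP, is safe and is near-optimal at all but $t^*$ steps, where

$$t^*\asymp |\bar R_0|\,D(\mathcal M)\,\beta_{t^*}\Gamma^g_{t^*}/\epsilon_g^2 .$$

Here $\bar R_0$ is the safely learnable set, $D(\mathcal M)$ is a diameter, $\Gamma^g$ is the information gain of the safety kernel, $\beta$ is a confidence parameter that grows with $\Gamma^g$, and $\epsilon_g$ is a safety margin. The accuracy of the final policy is determined by $t^*$, and no lower bound is given.

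**Related work.** The safe-set framework is due to Sui et al. (2015) and Turchetta et al. (2016). Two later results are closest to ours.

Prajapat et al. (2024) removed the factor $|\bar R_0|$ for exploration with a known objective, in a continuous model. They use $\tilde O((\Gamma^g)^2/\epsilon_g^2)$ measurements and charge one round trip for each. If $D$ bounds the length of a safe trip, this takes $\tilde O(D(\Gamma^g)^2/\epsilon_g^2)$ steps.

Murali et al. (2026) treat the problem of Wachi and Sui under Lipschitz assumptions alone. They learn both functions to accuracy $a$ in $\tilde O(D|\mathcal S|/a^2)$ steps, which gives a value gap of $2a/(1-\gamma)$.

In unconstrained bandits, sample splitting removes the second factor of the information gain (Auer, 2002; Valko et al., 2013), and Ma and Scarlett (2026) prove a nearly matching regret bound for general kernels. Under arbitrary adaptive sampling, that factor cannot be removed from the usual Gaussian process intervals (Lattimore, 2023; Hu and Simchi-Levi, 2026). We therefore change the estimator and restrict what the planner sees.

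We borrow several ideas:

- rare updates and repeated measurements (Abbasi-Yadkori et al., 2011; Calandriello et al., 2020, 2022), which also limit travel in bandits on graphs (Zhang et al., 2022);
- description-length arguments for reusing a holdout set (Dwork et al., 2015; Blum and Hardt, 2015), and correcting a public estimate only where it is wrong (Hardt and Rothblum, 2010);
- optimistic planning (Strehl and Littman, 2008) and goal-directed safe exploration (Turchetta et al., 2019);
- the averaging argument for bandit lower bounds (Auer et al., 2002).

**Our contributions.** Let $H=1/(1-\gamma)$. Let $\ell\le D$ be the time needed to revisit a state safely, so that $\ell=1$ if the agent can stay in place. For any margin $\epsilon_g$ and accuracy $\epsilon_V$, our algorithm, Tour-MDP, is with high probability always safe, and is $\epsilon_V$-optimal at all but

$$\tilde O\!\left(\Gamma^g\Big(D+\frac{\ell\,\sigma_g^2}{\epsilon_g^2}\Big)+\Gamma^r\Big(\min\{D,H\}+\frac{\sigma_r^2H^2}{\epsilon_V^2}\Big)\right)\tag{1}$$

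steps. Here $\sigma_g,\sigma_r$ are the noise levels and $\Gamma^r$ is the information gain of the reward kernel. With a stay action and constant noise, the cost of safety thus falls from $D(\Gamma^g)^2/\epsilon_g^2$ to $\Gamma^g(D+\epsilon_g^{-2})$.

We then show that each of the four terms in (1) is necessary. Finally, for short reversible moves, we give a variant whose bound has $H$ in place of $D$. None of our proofs relies on the theorems of Wachi and Sui.

## 2. Problem Statement

Let $\mathcal M=\langle\mathcal S,\mathcal A,f,r,g,\gamma\rangle$ have finite state and action sets, a known deterministic transition function $f$, and a discount factor $\gamma\in(0,1)$. The reward $r:\mathcal S\to[0,R_{\max}]$ and the safety function $g:\mathcal S\to\mathbb R$ are unknown. Put $V_{\max}=HR_{\max}$. A *walk* is a sequence of states that follows the transitions.

The agent produces one infinite walk $s_0,s_1,\dots$ and must satisfy $g(s_t)\ge h$ at all times, for a known threshold $h$. On arriving at $s_t$ it observes $r(s_t)+n^r_t$ and $g(s_t)+n^g_t$. Its value at time $t$, given the history $\mathcal F_t$, is

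$$V_t=\mathbb E\Big[\sum_{i\ge1}\gamma^{i-1}r(s_{t+i})\,\Big|\,\mathcal F_t\Big].$$

**Difficulties.** The states at which the agent may measure depend on earlier noise, so confidence bounds for fixed designs do not apply. The safe set may grow one state at a time, so the agent cannot afford a trip after every change. Moreover, the measurements that settle safety need not settle the reward.

**Assumptions.** For $s,s'\in X\subseteq\mathcal S$, let $T_X(s,s')$ be the least positive number of steps of a walk from $s$ to $s'$ inside $X$. We assume the following.

1. The agent starts in a known safe set $S_0$ on which $T_{S_0}$ is finite, so it can move around within $S_0$.
2. The function $g$ is $L$-Lipschitz for a known constant $L$ and a known metric $d$.
3. For known positive semidefinite kernels, $\|g\|_{k^g}\le1$ and $\|r\|_{k^r}\le1$. A bound $B$ on the squared norm reduces to this case by multiplying the kernel by $B$.
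4. The two noise sequences are independent of each other. Each is i.i.d. and sub-Gaussian, with parameters $\sigma_g$ and $\sigma_r$. This includes the Gaussian observation model of Wachi and Sui.

## 3. Background

**Safely learnable space.** For $q:\mathcal S\to\mathbb R$ and $X\supseteq S_0$, define

$$\mathrm{Safe}_q(X)=X\cup\{s:\ q(s')-Ld(s,s')\ge h\text{ for some }s'\in X\}.$$

Following Turchetta et al. (2016), let $R_\eta(X)$ consist of the states of $\mathrm{Safe}_{g-\eta}(X)$ that can be reached from $X$ in at most one step and can return to $X$ inside $\mathrm{Safe}_{g-\eta}(X)$. Iterating $R_\eta$ from $S_0$ gives the set $\bar R_\eta$ that is learnable with margin $\eta$.

A faster iteration is more convenient. Let $Q_q(X)$ be the set of states that lie on a closed walk through $s_0$ inside $\mathrm{Safe}_q(X)$. Write $Q_q^0=S_0\subseteq Q_q^1\subseteq\cdots$ for its iterates and $\bar Q_q$ for their limit. Lemma 2 shows that $\bar Q_{g-\eta}=\bar R_\eta$.

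**Travel parameters.** The *safe diameter* and the *revisit time* are

$$D=\max T_X(s,s'),\qquad \ell=\max T_X(s,s).$$

Both maxima range over the sets $X=Q^i_{g-\eta}$ with $i\ge0$ and $\eta\in[\epsilon_g/4,\epsilon_g]$, and over $s,s'\in X$. We always have $1\le\ell\le D\le|\bar R_0|$. The agent need not know $D$ or $\ell$. We do not use the diameter of the whole MDP, because short routes may be unsafe.

**Complexity of a kernel.** Write $k(s,s')=\phi(s)^\top\phi(s')$ with $\phi(s)\in\mathbb R^{|\mathcal S|}$, and let $\kappa=\max_s k(s,s)$. At noise level $\rho$, the maximal information gain is

$$\Gamma_n=\max_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\rho^{-2}\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big).$$

The *bump number* $K(\eta)$ is the largest number of points $x_i$ for which there are functions $\psi_i$ with

$$\|\psi_i\|_k\le1/\eta,\qquad \psi_i(x_j)=\mathbf 1[i=j].$$

It is a kernel analogue of the star number of Hanneke and Yang (2015).

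**Optimal solution.** Let $V_X(s)$ be the supremum of $\sum_{i\ge1}\gamma^{i-1}r(x_i)$ over walks $s,x_1,x_2,\dots$ with every $x_i\in X$, where $\sup\emptyset=-\infty$. The benchmark of Wachi and Sui is $V^*=V_{\bar R_{\epsilon_g}}$.

Fix $\epsilon_V\in(0,V_{\max}]$. As in Kakade (2003), we call time $t$ a *mistake* if

$$V_t<V^*(s_t)-\epsilon_V .$$

## 4. Algorithm

Tour-MDP keeps the two steps of SNO-MDP. It runs one estimator for $g$ and another for $r$. Each estimator publishes a confidence band and holds it fixed for an *epoch*. The planner sees only these bands and never the raw observations. All ties are broken by a fixed order.

### 4.1 Confidence Bands from Chained Holdouts

Let the unknown function be $q=\theta^\top\phi$ with $\|\theta\|\le1$. The estimator is given a noise level $\sigma$, an accuracy $a$ and a failure probability $\delta\in(0,1)$. Put $\rho=\max\{\sigma,a\}$. For an integer $n\ge1$, define

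$$J=\lfloor\log_2n\rfloor+2,\qquad \tau^2=4J+8\log\frac{4J(J+1)n|\mathcal S|}{\delta},\qquad \beta=J^3\tau^2,$$

$$m=\lceil\beta\rho^2/a^2\rceil,\qquad E=\lfloor5J\Gamma_n\rfloor+1 .$$

Fix the smallest $n$ with $n\ge Em$. It exists because $\Gamma_n\le\frac{|\mathcal S|}2\log(1+n\kappa/a^2)$. Since $Em$ is a positive integer that is nondecreasing in $n$, in fact $n=Em$.

The stored data are divided among $J$ folds. Fold $j$ has

$$A_j=I+\rho^{-2}\sum\phi(x)\phi(x)^\top,\qquad\hat\theta_j=\rho^{-2}A_j^{-1}\sum\phi(x)\,y,$$

where the sums run over its observations $(x,y)$. The estimator also keeps correction vectors $Z_1,\dots,Z_{J-1}$, which start at zero and are never reset.

*At the start of an epoch*, it sets $M=\sum_jA_j^{-1}$ and $v(s)=(\phi(s)^\top M\phi(s))^{1/2}$. For each $j<J$, as long as some vector $z=\pm\phi(s)/v(s)$ with $v(s)>0$ satisfies

$$z^\top(\hat\theta_{j+1}-\hat\theta_j-\tau MZ_j)>\tau,\tag{2}$$

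it adds $z$ to $Z_j$. It then publishes

$$\mu(s)=\phi(s)^\top\Big(\hat\theta_1+\tau M\sum_{j<J}Z_j\Big),\qquad w(s)=J\tau\,v(s).$$

*During the epoch*, a state is *known* if $w(s)\le a$. Its *credit* is

$$c(s)=w(s)^2\,\mathbf 1[w(s)>a].$$

An observation handed to the estimator is stored only if its credit is positive. It goes to the fold with the largest current value of $\phi(s)^\top A_j^{-1}\phi(s)$. The epoch is complete once the stored credits add up to at least $\beta\rho^2$. Hence an epoch stores at most $m$ observations, and a total credit of $ma^2$ always completes it.

**Lemma 1.** *Suppose that the states at which observations are handed to the estimator depend only on its published bands and on randomness independent of its observation noise. Then:*

1. *at most $E$ epochs are started;*
2. *with probability at least $1-\delta$, we have $|q(s)-\mu(s)|\le w(s)$ for every state and every epoch.*

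The proof is in Appendix B. The safety estimator uses $a_g=\epsilon_g/8$ and $\delta=\Delta^g$. The reward estimator uses $a_r=\epsilon_V/(8H)$ and $\delta=\Delta^r$. We mark their parameters by $g$ and $r$, and write $\Gamma^g,\Gamma^r$ for the two values of $1+\Gamma_n$. Thus

$$E_g=\tilde O(\Gamma^g),\quad m_g=\tilde O\Big(1+\frac{\sigma_g^2}{\epsilon_g^2}\Big),\quad E_r=\tilde O(\Gamma^r),\quad m_r=\tilde O\Big(1+\frac{\sigma_r^2H^2}{\epsilon_V^2}\Big).$$

The notation $\tilde O$ hides powers of the logarithms of $|\mathcal S|$, $V_{\max}/\epsilon_V$, and each estimator's $1/\delta$, $\sigma/a$ and $\kappa/a^2$.

### 4.2 Exploration of Safety (Step 1)

Let $g^\pm=\mu^g\pm w^g$. The *certified set* is

$$C=S_0\cup\{s:\ g^-(s')-Ld(s,s')\ge h\text{ for some }s'\in\mathcal S\}.$$

A *tour* for an estimator is a closed walk from $s_0$ inside $C$ whose arrivals carry enough credit to complete the current epoch. The agent always finishes a tour, and it discards the observations made after the epoch is complete. Credits are fixed within an epoch, so a shortest tour can be found by dynamic programming over lengths and end states.

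The agent executes shortest safety tours until every state of $\bar Q_{g^+-\epsilon_g/2}$ is known. It then freezes $C$ and $X=\bar Q_{g^+-\epsilon_g}$. If a required tour does not exist, it stays in $S_0$ forever. This happens only when a band has failed.

### 4.3 Exploration and Exploitation of Reward (Step 2)

Let $U=\min\{\mu^r+w^r,R_{\max}\}$. The *optimistic policy on $X$* is a stationary policy that maximizes the discounted sum of $U$ over walks in $X$, from every state of $X$.

Put $\hat D=\max_{s,s'\in X}T_C(s,s')$. If $\hat D\le H$, travel is cheap and the agent surveys the reward first. Otherwise it learns the reward while exploiting it.

> **Algorithm 1: Tour-MDP**
>
> 1. While $\bar Q_{g^+-\epsilon_g/2}$ contains a state with $w^g>a_g$, execute a shortest safety tour.
> 2. Freeze $C$ and $X=\bar Q_{g^+-\epsilon_g}$, and compute $\hat D$.
> 3. If $\hat D\le H$: while there is a reward tour of length at most $2\hat D+4m_r$, execute one. Then follow the optimistic policy on $X$ forever, without further updates.
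> 4. If $\hat D>H$: follow the optimistic policy on $X$, hand every reward observation to the estimator, and recompute the policy whenever an epoch is complete.

### 4.4 Interleaved Variant

If the agent can stay in place and undo its moves, it can postpone safety measurements until its plan needs them.

From its current state $s$, the variant follows the optimistic policy on $\{s\}\cup\{g^+\ge h+\epsilon_g\}$ and hands over every reward observation. It stops when a reward epoch is complete or when it arrives at a state with $w^g>a_g$. If the state at which it stops has $w^g>a_g$, it stays there and measures $g$ until the safety epoch is complete, and then steps back to the preceding state. In either case it plans again.

## 5. Theoretical Results

Theorem 1 concerns Step 1, and Theorem 2 is the main upper bound. Theorem 3 is the lower bound, and Theorem 4 treats the interleaved variant. All four are proved in Appendix E.

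### 5.1 Safety Guarantee and Completeness

**Theorem 1.** *With probability at least $1-\Delta^g$, Tour-MDP satisfies all of the following:*

- *$g(s_t)\ge h$ for every $t\ge0$;*
- *Step 1 lasts at most $E_g(2D+\ell m_g)$ steps;*
- *its output satisfies $\bar R_{\epsilon_g}\subseteq X\subseteq\bar R_{\epsilon_g/2}\subseteq C$, and hence $\hat D\le D$.*

The agent pays for one round trip per epoch. The number of epochs is controlled by the information gain, however often the safe set grows.

### 5.2 Near-Optimality

**Theorem 2.** *With probability at least $1-\Delta^g-\Delta^r$, Tour-MDP is safe at all times, and the number of mistakes on its infinite trajectory is at most*

$$E_g\,(2D+\ell m_g)+E_r\Big(\min\{D,H\}\Big(2+\log\frac{V_{\max}}{\epsilon_V}\Big)+4m_r\Big).$$

*In particular, (1) holds. Moreover, each of the two estimators satisfies*

$$E\le2+5J\log(1+n\kappa/\rho^2)\;K\big(a/\sqrt{10J\beta}\big).\tag{3}$$

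At every step that the proof does not count, the agent is executing a stationary policy $\pi_t$ with $V^{\pi_t}(s_t)\ge V_X(s_t)-\epsilon_V$. The theorem therefore also holds if near-optimality is measured by the value of the current policy.

### 5.3 Lower Bound

Fix two kernels on arbitrary domains. An *instance over these kernels* assigns to each state a point of each domain, not necessarily injectively, and satisfies the assumptions of Section 2 for the induced kernels. Its bump numbers are at most those of the original kernels.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let the noise be Gaussian with $\sigma_g,\sigma_r>0$. Let $\gamma\ge1/2$, $L,\epsilon_g>0$ and $0<\epsilon_V\le V_{\max}/8$, and let $D\ge3$ and $1\le\ell\le D$ be integers. Suppose that $K_g=K^g(3\epsilon_g)$ and $K_r=K^r(8\epsilon_V/H)$ are finite and at least $202$, and that*

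$$N^*=K_g\Big(D+\frac{\ell\,\sigma_g^2}{\epsilon_g^2}\Big)+K_r\Big(\min\{D,H\}+\frac{\sigma_r^2H^2}{\epsilon_V^2}\Big)$$

*is at least $H/c_0$. Consider the instances over the given kernels with safe diameter at most $D$, revisit time at most $\ell$, and $O(N^*)$ states. If an agent is safe with probability at least $0.995$ on each of them, then on one of them it makes at least $c_0N^*$ mistakes with probability at least $1/2$.*

By (3), the upper bound is this same expression, up to logarithmic factors outside and inside the bump numbers. The two bounds therefore agree up to logarithmic factors whenever $K(\eta/2)=O(K(\eta))$ for both kernels. This is a minimax statement: the kernels are given, while the hard instance chooses the transitions, the metric and the locations of the states.

### 5.4 Removing the Diameter

In the hard instances, the measurement that certifies a nearby state must be taken far away. Short reversible moves rule this out.

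**Theorem 4.** *Suppose that every state has a stay action, that every transition $s\to s'$ can be reversed in one step and satisfies $Ld(s,s')\le\epsilon_g/2$, and that $g\ge h+\epsilon_g$ on $S_0$. With probability at least $1-\Delta^g-\Delta^r$, the interleaved variant is safe at all times and makes at most*

$$\tilde O\!\left(\Gamma^g\Big(H+\frac{\sigma_g^2}{\epsilon_g^2}\Big)+\Gamma^r\Big(H+\frac{\sigma_r^2H^2}{\epsilon_V^2}\Big)\right)$$

*mistakes. This holds even if $V^*$ is replaced by $V_G$, where $G=\{g\ge h+\epsilon_g\}\supseteq\bar R_{\epsilon_g}$.*

## 6. Examples

**Matérn kernels.** Consider smoothness $\nu$ on $[0,1]^{\dim}$, and put $\alpha=\dim/\nu$. Bump functions with disjoint supports give $K(\eta)=\Omega(\eta^{-\alpha})$ as $\eta\to0$ (Bull, 2011).

For the converse, the feature vector of each bump point is at distance at least $\eta$ from the span of the others. Measuring each point $\lceil\eta^{-2}\rceil$ times with unit noise therefore gains at least $\frac12\log2$ per point. The bound $\Gamma_n=O(n^{\alpha/(2+\alpha)})$ of Janz et al. (2026) then gives $K(\eta)=O(\eta^{-\alpha})$.

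With a stay action and constant noise, the minimax number of mistakes in the range of Theorem 3 is thus

$$\tilde\Theta\Big(\epsilon_g^{-\alpha}\big(D+\epsilon_g^{-2}\big)+(H/\epsilon_V)^{\alpha}\big(\min\{D,H\}+(H/\epsilon_V)^2\big)\Big).$$

This holds for every $\nu>0$. The earlier requirement $n\gtrsim\Gamma_n^2/\epsilon_g^2$ gives no bound independent of the discretization when $\nu\le\dim/2$.

**No kernel structure.** A function on $\mathcal S$ bounded by a known constant $B$ has norm at most one for the kernel $|\mathcal S|B^2\,\mathbf 1[s=s']$, whose information gain is $\tilde O(|\mathcal S|)$. With constant noise, (1) becomes

$$\tilde O\big(|\mathcal S|\,(D+\ell/\epsilon_g^2+H^2/\epsilon_V^2)\big).$$

In the bound of Murali et al. (2026), $D$ multiplies the accuracy terms.

## 7. Conclusion

We have given nearly matching upper and lower bounds on the number of suboptimal steps in the model of Wachi and Sui. Travel costs one trip per effective dimension. The dynamics affect the cost of safety noise only through the revisit time, and they do not affect the cost of reward noise.

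Our analysis needs independent noise, whereas several earlier results allow martingale noise. The logarithmic factors are large, and we make no claim about empirical performance. We have not proved a lower bound under the assumptions of Theorem 4.

# Appendices

## A. Preliminary Lemmas

**Lemma 2.** *(a) If $q\le q'$ on $\bar Q_{q'}$, then $\bar Q_q\subseteq\bar Q_{q'}$. (b) For every $\eta\ge0$, $\bar Q_{g-\eta}=\bar R_\eta$.*

*Proof.* (a) The set $Q_q(X)$ is monotone in $X$ and in the restriction of $q$ to $X$. Hence $Q_q(\bar Q_{q'})\subseteq Q_{q'}(\bar Q_{q'})=\bar Q_{q'}$. By induction, every $Q^i_q$ lies in $\bar Q_{q'}$.

(b) Write $\bar Q=\bar Q_{g-\eta}$. This set is strongly connected and contains $s_0$, so $R_\eta(\bar Q)\subseteq Q_{g-\eta}(\bar Q)=\bar Q$. Monotonicity of $R_\eta$ gives $\bar R_\eta\subseteq\bar Q$.

Conversely, suppose that a closed walk from $s_0$ inside $\mathrm{Safe}_{g-\eta}(\bar R_\eta)$ leaves $\bar R_\eta$. Its first state outside $\bar R_\eta$ belongs to $R_\eta(\bar R_\eta)=\bar R_\eta$, a contradiction. Thus $Q_{g-\eta}(\bar R_\eta)\subseteq\bar R_\eta$, and so $\bar Q\subseteq\bar R_\eta$. ∎

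**Lemma 3.** *For every $\eta>0$,*

$$2\Gamma_n\le K(\eta)\log(1+n\kappa/\rho^2)+n\eta^2/\rho^2 .$$

*Proof.* We use a maximal-volume subset, as in Goreinov and Tyrtyshnikov (2001). Choose $Y\subseteq\mathcal S$ to maximize $\eta^{-2|Y|}\det[k(s,s')]_{s,s'\in Y}$, where the empty set has value one. Adding a state multiplies a Gram determinant by the squared distance of its feature vector from the span of the others. Maximality therefore has two consequences.

First, for $s\in Y$, the component $u_s$ of $\phi(s)$ orthogonal to $\phi(Y\setminus\{s\})$ has norm at least $\eta$. The functions $\psi_s=u_s^\top\phi/\|u_s\|^2$ show that $|Y|\le K(\eta)$. Second, every $\phi(s)$ is within distance $\eta$ of the span of $\phi(Y)$.

Write $\Sigma=\rho^{-2}\sum_{i\le n}\phi(x_i)\phi(x_i)^\top$ in blocks along this span and its orthogonal complement. By Fischer's inequality,

$$\log\det(I+\Sigma)\le\log\det(I+\Sigma_{11})+\operatorname{tr}\Sigma_{22}\le|Y|\log(1+n\kappa/\rho^2)+n\eta^2/\rho^2.\qquad∎$$

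## B. Confidence Bands

**Proof of Lemma 1(1).** We first check that the correction loops end. Let $\zeta=M^{-1}(\hat\theta_{j+1}-\hat\theta_j)-\tau Z_j$. A correction has $z^\top Mz=1$ and $z^\top M\zeta>\tau$. It therefore lowers the nonnegative quantity $\zeta^\top M\zeta$ by more than $\tau^2$.

Next, every completed epoch raises $\Phi=\sum_j\log\det A_j$ by at least $\log(3/2)$. To prove this, we may suppose that the rise is less than $\log2$. Each $A_j$ increases in the semidefinite order while its determinant at most doubles, so it stays below twice its value at the start of the epoch. An observation stored at $s$ then raises $\Phi$ by

$$\log\Big(1+\rho^{-2}\max_j\phi(s)^\top A_j^{-1}\phi(s)\Big)\ge\log\Big(1+\frac{v(s)^2}{2J\rho^2}\Big)=\log\Big(1+\frac{c(s)}{2\beta\rho^2}\Big).$$

The credits add up to at least $\beta\rho^2$, so these increments add up to at least $\log(3/2)>2/5$.

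The first $E$ epochs store at most $Em=n$ observations, so $\Phi\le2J\Gamma_n$ throughout them. Completing all of them would give $E\le5J\Gamma_n$, contrary to the definition of $E$. ∎

**Proof of Lemma 1(2).** The later folds influence the planner only through corrections. We show that the number of corrections decays geometrically along the chain.

*Setup.* Condition on the independent randomness. Whether and where an observation is stored is decided without looking at its value. We may therefore draw independent noise vectors $\xi_1,\dots,\xi_J\in\mathbb R^n$ in advance, and give the $i$-th observation of fold $k$ the noise $\xi_{k,i}$.

Put $\omega_k=(\theta,\xi_k/\rho)$. For every fixed vector $u=(u',u'')$, sub-Gaussianity gives

$$\mathbb E\exp\big(u^\top\omega_k-\tfrac12\|u\|^2\big)\le\exp\big(u'^\top\theta-\tfrac12\|u'\|^2\big)\le e^{1/2}.\tag{4}$$

A subscript $e$ denotes a value at the start of epoch $e$. If fold $k$ then holds observations at $x_1,\dots,x_p$, define

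$$P_{k,e}=A_{k,e}^{-1}\big[-I,\ \phi(x_1)/\rho,\dots,\phi(x_p)/\rho,\ 0,\dots,0\big].$$

Direct multiplication gives

$$\hat\theta_{k,e}-\theta=P_{k,e}\,\omega_k,\qquad P_{k,e}P_{k,e'}^\top=A_{k,e}^{-1}A_{k,\min(e,e')}A_{k,e'}^{-1}=A^{-1}_{k,\max(e,e')}.\tag{5}$$

For the analysis only, set $\hat\theta_{J+1}=\theta$ and run the loop (2) for $j=J$ as well. The resulting vector $Z_J$ does not affect the algorithm.

For $1\le j\le J$, let $\mathcal L_j$ list the epoch, state and sign of every correction to $Z_j$, in order. Let $\mathcal L_0$ list the epoch and state of every stored observation. All these lists are finite. Put $N_j=|\mathcal L_j|+\dots+|\mathcal L_J|$.

*A deterministic inequality.* Fix $j\ge1$, and let the corrections in $\mathcal L_j$ be $z_1,z_2,\dots$, made in epochs $e_1\le e_2\le\cdots$. For $k\le J$, put $b_{j,k}=\sum_iP_{k,e_i}^\top z_i$. By (5) and $z_i^\top M_{e_i}z_i=1$,

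$$\sum_{k\le J}\|b_{j,k}\|^2=|\mathcal L_j|+2\sum_{i'<i}z_i^\top M_{e_i}z_{i'}.$$

When $z_i$ is chosen, $Z_j=\sum_{i'<i}z_{i'}$. Summing (2) over the list therefore gives

$$b_{j,j+1}^\top\omega_{j+1}-b_{j,j}^\top\omega_j\ \ge\ \tau|\mathcal L_j|+\tau\sum_{i'<i}z_i^\top M_{e_i}z_{i'}\ \ge\ \frac\tau2\Big(|\mathcal L_j|+\|b_{j,j}\|^2+\|b_{j,j+1}\|^2\Big).\tag{6}$$

For $j=J$, the terms involving fold $J+1$ are zero.

Now set $u_j=-\frac\tau2b_{j,j}$, and $u_k=\frac\tau2(b_{k-1,k}-b_{k,k})$ for $j<k\le J$. Add (6) over the lists $j,\dots,J$, multiply by $\tau/2$, and use $\|b-b'\|^2\le2\|b\|^2+2\|b'\|^2$. This yields

$$\sum_{k=j}^J\Big(u_k^\top\omega_k-\tfrac12\|u_k\|^2\Big)\ge\frac{\tau^2N_j}{4}.\tag{7}$$

*The probability of one record.* Fix $1\le j\le J$ and a possible value $W$ of the record $(\mathcal L_{j-1},\dots,\mathcal L_J)$. Condition on $\omega_1,\dots,\omega_{j-1}$. We claim that, on the event that the record equals $W$, the vectors $u_j,\dots,u_J$ equal fixed vectors.

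For $j=1$, the record contains the stored states and their epochs. These determine the fold assignments and all the matrices. Together with the other lists, they determine every $u_k$.

For $j\ge2$, consider a replay of the interaction that reads the corrections to $Z_{j-1},\dots,Z_J$ from $W$. The remaining vectors $Z_1,\dots,Z_{j-2}$ are computed from $\hat\theta_1,\dots,\hat\theta_{j-1}$ and $M$. The published band uses only $\hat\theta_1$, $M$ and the correction vectors. The matrices, fold assignments and epoch boundaries depend only on the stored states. Hence the replay never uses $\xi_j,\dots,\xi_J$, and it is deterministic under our conditioning. If the true record is $W$, induction on time shows that the true run coincides with the replay. This proves the claim.

By (4), (7), independence of the folds and Markov's inequality,

$$\Pr(\text{the record equals }W)\le\exp\big(J/2-\tau^2N_j(W)/4\big).$$

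*Union bound.* A record with $N_{j-1}=i$ is a word of length $i$ whose letters specify a list, an epoch, a state and a sign. There are at most $2(J+1)n|\mathcal S|$ such letters. By the choice of $\tau$,

$$\Pr(N_j>N_{j-1}/2)\le\sum_{i\ge1}\big(2(J+1)n|\mathcal S|\big)^ie^{J/2-\tau^2i/8}\le\sum_{i\ge1}\Big(\frac{\delta}{2J}\Big)^i\le\frac\delta J .$$

So, with probability at least $1-\delta$, we have $N_j\le N_{j-1}/2$ for all $1\le j\le J$. Since $N_0\le n+N_1$, this gives $N_1\le n$ and then $N_J\le2^{1-J}n<1$. Thus $Z_J=0$ throughout, and in every epoch

$$q(s)-\mu(s)=\sum_{j=1}^J\phi(s)^\top\big(\hat\theta_{j+1}-\hat\theta_j-\tau MZ_j\big).$$

All the loops have ended when the band is published, so each summand has absolute value at most $\tau v(s)$. ∎

## C. Near-Optimality

In this appendix, $a,m,w,c$ refer to the reward estimator, and its bands are assumed valid. Then

$$r\le U\le r+2w,\qquad w\le a+\sqrt c,\qquad\epsilon_V=8aH .$$

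If the optimistic policy on $X$ generates $x_1,x_2,\dots$ from $s\in X$, then

$$V_X(s)\le\sum_{i\ge1}\gamma^{i-1}U(x_i).\tag{8}$$

**Lemma 4.** *Suppose that $\hat D\le H$, that $s_0\in X\subseteq C$, and that no reward tour has length at most $2\hat D+4m$. Then, from every $s\in X$, the optimistic policy on $X$ has value at least $V_X(s)-\epsilon_V$.*

*Proof.* Let $p=\min\{m,\lceil H\rceil\}$. We claim that any $p$ consecutive states of a walk in $X$ have total credit less than $pa^2$. Suppose that some block has credit at least $pa^2$.

If $p=m$, travel to the block, traverse it and return. This is a tour of length at most $2\hat D+m$.

If $p<m$, then $\hat D\le p$. Traverse the block $\lceil m/p\rceil\le2m/p$ times and return. Each traversal takes at most $2p$ steps, including the trip to its first state. This collects credit at least $ma^2$ in at most $4m+\hat D$ steps.

Both cases contradict the hypothesis, which proves the claim.

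By Cauchy–Schwarz, $\sum\sqrt c\le pa$ on every block. Also $\gamma^p\le e^{-p/H}\le H/(H+p)$ and $p\le2H$. Every walk in $X$ therefore satisfies

$$\sum_{i\ge1}\gamma^{i-1}w(x_i)\le aH+\frac{pa}{1-\gamma^p}\le aH+a(H+p)\le4aH .$$

By (8) and $U\le r+2w$, the optimistic policy loses at most $8aH=\epsilon_V$. ∎

A *segment* is a possibly infinite run of consecutive steps, within one reward epoch, with three properties:

- the agent follows one optimistic policy, on a set that contains the benchmark set;
- it hands every reward observation to the estimator;
- the end time of the run is determined when the run begins.

Put $\bar H=\lceil H\log(2V_{\max}/\epsilon_V)\rceil$, so that $\gamma^{\bar H}V_{\max}\le\epsilon_V/2$.

**Lemma 5.** *Any $P$ disjoint segments contain at most $P\bar H+E_rm$ mistakes.*

*Proof.* Set aside the last $\bar H$ steps of each finite segment. At any other time $t$ in a segment, the arrivals $s_{t+1},\dots,s_{t+\bar H}$ are determined by $\mathcal F_t$, and none of them completes the epoch. Since $r\ge0$ and $U\le R_{\max}$, (8) gives

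$$V^*(s_t)\le\sum_{i\le\bar H}\gamma^{i-1}U(s_{t+i})+\frac{\epsilon_V}2\le V_t+2aH+2\sum_{i\le\bar H}\gamma^{i-1}\sqrt{c(s_{t+i})}+\frac{\epsilon_V}2 .$$

If $t$ is a mistake, the last sum exceeds $aH$. Cauchy–Schwarz then gives

$$\sum_{i\le\bar H}\gamma^{i-1}c(s_{t+i})>a^2H .$$

Add this inequality over all such mistakes in one epoch. Each arrival receives total weight at most $H$. The arrivals that do not complete the epoch have total credit at most $\beta\rho^2\le ma^2$. Hence there are at most $m$ such mistakes in each of the at most $E_r$ epochs. ∎

## D. Lower Bound

For integers $K\ge1$ and $1\le\lambda\le p$, define a transition graph $\mathcal G(K,p,\lambda)$ as follows.

- There is a directed path $o_1\to\dots\to o_p$, with a self-loop at each of its states. The agent starts at $o_1$.
- There are $K$ *sites* $x_1,\dots,x_K$, with edges $o_p\to x_i$ and $x_i\to o_1$.
- Each site lies on its own directed cycle of length $\lambda$, which is a self-loop if $\lambda=1$.

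All travel times in this graph are at most $p+2\lambda\le3p$. Every state lies on a cycle of length at most $\lambda$.

**Lemma 6.** *Let $\mathbb P_0,\dots,\mathbb P_K$ be the laws of the first $T$ steps of one agent on $\mathcal G(K,p,\lambda)$, where the agent may halt early. Suppose that environment $i$ differs from environment $0$ only in that one Gaussian observation channel at $x_i$, of variance $\sigma^2$, has its mean shifted by $b$. If*

$$T\le K\max\Big\{\frac p{200},\ \frac{\lambda\sigma^2}{10^4\,b^2}\Big\},\tag{9}$$

*then $\frac1K\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/200$.*

*Proof.* Let $n_i$ count the visits to $x_i$. Reaching the first site, or changing sites, takes at least $p$ steps. Revisiting a site takes at least $\lambda$ steps. Thus $\sum_i\mathbf 1[n_i>0]\le T/p$ and $\sum_in_i\le T/\lambda$.

Coupling the runs until the first visit to $x_i$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\mathbb P_0(n_i>0)$. The average distance is therefore at most $T/(Kp)$.

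The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=b^2\,\mathbb E_0n_i/(2\sigma^2)$. By the inequalities of Pinsker and Jensen, the average distance is also at most $\sqrt{Tb^2/(4K\lambda\sigma^2)}$. Under (9), one of these two bounds is at most $1/200$. ∎

**Lemma 7.** *Suppose that the reward is $\bar r=8\epsilon_V/H$ at one state and zero elsewhere, and that $V^*\ge H\bar r/4$ everywhere. Let $T\ge10H$ be even. If the expected number of visits to the rewarding state at times $1,\dots,T$ is at most $T/100$, then the agent makes at least $T/4$ mistakes with probability at least $1/2$.*

*Proof.* Each visit contributes at most $H\bar r$ in total to the returns from earlier times. Also $\gamma^{T/2}\le e^{-5}<1/100$. Treating the rewards after time $T$ separately, we obtain

$$\sum_{0\le t<T/2}\mathbb EV_t\le\frac{T}{100}H\bar r+\frac T2\gamma^{T/2}H\bar r\le\frac{TH\bar r}{64}.$$

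A step that is not a mistake has $V_t\ge H\bar r/4-\epsilon_V=H\bar r/8$. The expected number of such steps before time $T/2$ is therefore at most $T/8$. By Markov's inequality, there are at most $T/4$ of them with probability at least $1/2$. ∎

## E. Main Theoretical Results

Both algorithms use observations only through the published bands. Lemma 1 therefore applies to each estimator, with the other noise sequence as the independent randomness.

**Proof of Theorem 1.** Write $\epsilon=\epsilon_g$, and assume that all safety bands are valid. By the Lipschitz condition, every certified set $C$ is safe. At a known state,

$$g-\epsilon/4\le g^-\le g\le g^+\le g+\epsilon/4 .$$

We use the following fact:

> $(\ast)$ If $\eta\ge\epsilon/4$, $i\ge1$, and every state of $Q^{i-1}_{g-\eta}$ is known, then $Q^i_{g-\eta}\subseteq C$.

Indeed, each $s\in Q^i_{g-\eta}\setminus S_0$ has a witness $s'\in Q^{i-1}_{g-\eta}$ with $g(s')-\eta-Ld(s,s')\ge h$, and $g^-(s')\ge g(s')-\eta$.

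Consider an epoch in which Step 1 does not stop. Some state of $\bar R_{\epsilon/4}$ must be unknown. Otherwise $g^+-\epsilon/2\le g-\epsilon/4$ on that set, Lemma 2 would give $\bar Q_{g^+-\epsilon/2}\subseteq\bar R_{\epsilon/4}$, and Step 1 would stop.

Take the least $i$ for which $Q^i_{g-\epsilon/4}$ contains an unknown state $s$. This set lies in $C$, by $(\ast)$ if $i\ge1$ and because $S_0\subseteq C$ if $i=0$. Inside it, the agent can travel to $s$, revisit $s$ another $m_g-1$ times, and return to $s_0$. This is a tour of length at most $2D+\ell m_g$. Lemma 1(1) now bounds the duration of Step 1.

At termination, $g^+\ge g$ and Lemma 2 give $\bar R_\epsilon\subseteq X$ and $\bar R_{\epsilon/2}\subseteq\bar Q_{g^+-\epsilon/2}$. Thus every state of $\bar R_{\epsilon/2}$ is known, and $(\ast)$ gives $\bar R_{\epsilon/2}\subseteq C$. On $\bar R_{\epsilon/2}$ we also have $g^+-\epsilon\le g-\epsilon/2$, so Lemma 2 gives $X\subseteq\bar R_{\epsilon/2}$. Any two states of $X$ are therefore joined inside $C$ in at most $D$ steps.

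Both steps move only within certified sets, so the agent is always safe. ∎

**Proof of Theorem 2.** Assume that the bands of both estimators are valid. Count every step of Step 1 as a mistake. By Theorem 1, there are at most $E_g(2D+\ell m_g)$ of them, and we have $V_X\ge V^*$ and $\hat D\le D$.

If $\hat D\le H$, the reward tours take at most $E_r(2\min\{D,H\}+4m_r)$ steps. By Lemma 4, no later step is a mistake.

If $\hat D>H$, then $H=\min\{D,H\}$. Each reward epoch is a segment, because the policy and the credits determine its end time. By Lemma 5, Step 2 contains at most $E_r(\bar H+m_r)$ mistakes. Since $\bar H\le H(2+\log(V_{\max}/\epsilon_V))$, the stated bound holds in both cases.

For (3), apply Lemma 3 with $\eta=a/\sqrt{10J\beta}$. Since $n=Em\le2E\beta\rho^2/a^2$,

$$E\le1+5J\Gamma_n\le1+\tfrac52JK(\eta)\log(1+n\kappa/\rho^2)+\tfrac12E .$$

Rearranging gives (3). ∎

**Proof of Theorem 3.** Take $h=0$ and $\bar r=8\epsilon_V/H\le R_{\max}$. We construct two families of instances, each with $O(N^*)$ states.

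*Unknown safety.* Let $K=K_g-2$, $p=\lfloor D/3\rfloor$ and $\lambda=\min\{\ell,p\}$. Let $S_0$ consist of all states of $\mathcal G(K,p,\lambda)$. Add a state $\star$, with an edge from every state to $\star$, a self-loop at $\star$, and an edge $\star\to o_1$. Every set $Q^i_{g-\eta}$ is either $S_0$ or $S_0\cup\{\star\}$. Hence the safe diameter is at most $D$ and the revisit time is at most $\ell$.

Put $\star$ at distance $\epsilon_g/L$ from every other state, and put all other pairs at distance $2\epsilon_g/L$. This is a metric.

For $k^g$, place the sites and $\star$ at distinct bump points, and place all remaining states at the last bump point. For $k^r$, place $\star$ at one bump point and all other states at another. Define

$$r=\bar r\,\mathbf 1_\star,\qquad g_0=-\epsilon_g\mathbf 1_\star,\qquad g_i=2\epsilon_g\mathbf 1_{x_i}+\epsilon_g\mathbf 1_\star\quad(1\le i\le K).$$

By the definitions of $K_g$ and $K_r$, all these functions have norm at most one. The functions $g_0,\dots,g_K$ are $L$-Lipschitz and nonnegative on $S_0$.

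Under $g_0$, the state $\star$ is unsafe. Under $g_i$ with $i\ge1$, we have $g_i(x_i)-\epsilon_g-Ld(\star,x_i)=0$. Thus $\star\in\bar R_{\epsilon_g}$, and $V^*=H\bar r$ everywhere.

Halt the agent when it first chooses to enter $\star$, and let $T$ satisfy (9) with $b=2\epsilon_g$ and $\sigma=\sigma_g$. Under $g_0$, it halts within $T$ steps with probability at most $1/200$. By Lemma 6, this probability is at most $1/100$ under some $g_i$. In that instance, the original agent visits $\star$ at most $T/100$ times in expectation up to time $T$.

*Unknown reward.* Let $K=K_r-1$, $p=\min\{\lfloor D/3\rfloor,\lfloor H\rfloor\}$ and $\lambda=1$. Use $\mathcal G(K,p,1)$ with $S_0=\mathcal S$ and $g=0$. For $k^r$, place the sites at distinct bump points and all other states at the last one. Define $r_0=0$ and $r_i=\bar r\,\mathbf 1_{x_i}$.

Every state reaches $x_i$ within $p+1$ steps. Since $H\ge2$, under $r_i$ we have

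$$V^*\ge\gamma^pH\bar r\ge(1-1/H)^HH\bar r\ge H\bar r/4 .$$

Let $T$ satisfy (9) with $b=\bar r$ and $\sigma=\sigma_r$. By Lemma 6 and $K\ge200$,

$$\frac1K\sum_i\mathbb E_in_i\le\frac1K\sum_i\big(\mathbb E_0n_i+T\,\mathrm{TV}(\mathbb P_0,\mathbb P_i)\big)\le\frac TK+\frac T{200}\le\frac T{100}.$$

So under some $r_i$, the agent visits the rewarding state at most $T/100$ times in expectation up to time $T$.

*Combining the families.* In the first family, $p\ge D/5$ and $\lambda\ge\ell/5$. In the second, $p\ge\min\{D,H\}/5$. Hence, in at least one family, the right side of (9) is at least $c_1N^*$ for an absolute constant $c_1>0$.

Use that family, let $T$ be the largest even integer allowed by (9), and put $c_0=c_1/11$. Since $c_0N^*\ge H\ge2$,

$$T\ge11c_0N^*-2\ge10c_0N^*\ge10H .$$

Lemma 7 gives at least $T/4\ge c_0N^*$ mistakes with probability at least $1/2$. ∎

**Proof of Theorem 4.** By the Lipschitz condition, every state of $\bar R_{\epsilon_g}\setminus S_0$ has $g\ge h+\epsilon_g$. Together with the assumption on $S_0$, this gives $\bar R_{\epsilon_g}\subseteq G$.

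Assume that all bands are valid. Every planning set then contains $G$, and its optimistic policy exists because the agent can stay in place. The bands are fixed while a plan is executed, so the time at which the plan stops is determined when it starts. Each executed plan is therefore a segment for the benchmark $V_G$.

We claim that, within segments, the agent acts only from states with $g\ge h+3\epsilon_g/4$. This holds at $s_0$. Every successor of such a state is safe, because a move changes $g$ by at most $\epsilon_g/2$. There are two cases for the successor.

- If it is known to the safety estimator, then it is the starting state of the segment or it has $g^+\ge h+\epsilon_g$. Either way, it satisfies the claim.
- If it is unknown, the agent measures there and then steps back to a state that satisfies the claim.

By induction, the claim holds and the agent is always safe.

Each pause for measurement completes a safety epoch and lasts at most $m_g+1$ steps, including the step back. Every finite segment completes a reward epoch or is followed by such a pause. Hence there are at most $E_g+E_r$ segments. By Lemma 5, the number of mistakes against $V_G$ is at most

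$$(E_g+E_r)\bar H+E_g(m_g+1)+E_rm_r,$$

which has the stated order. ∎
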